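\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conj}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{On Deciding the Bounded Continuous Skolem Problem\\
under Schanuel's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bounded Continuous Skolem Problem is to determine whether the
solution of a constant-coefficient linear differential equation, given
by real algebraic data, vanishes somewhere in a bounded interval with
rational endpoints.  Chonev, Ouaknine, and Worrell proved that the
problem is decidable if Schanuel's Conjecture holds.  Their proof and
its successors first factorise the solution $f$ so as to eliminate
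multiple zeros.  We give a simpler proof of the same conditional
theorem.  We put the fraction $f/f'$ in lowest terms and subdivide the
interval until, on each piece, either the numerator or the denominator
does not vanish.  By Rolle's Theorem, zeros of every multiplicity can
then be read off from the signs of $f$ and $f'$ at the division points.
The conjecture is needed only for termination.
\end{abstract}

\section{Introduction}
The Continuous Skolem Problem models the question of whether a
trajectory of a linear dynamical system meets a hyperplane.  Its input
is a differential equation
\begin{equation}
f^{(n)}+a_{n-1}f^{(n-1)}+\cdots+a_0f=0 ,
\label{eq:ode}
\end{equation}
initial values $f(0),\ldots,f^{(n-1)}(0)$, and an interval
$I\subseteq\mathbb{R}_{\geq0}$.  The coefficients and initial values
are real algebraic numbers, and the endpoints of $I$ are rational.  The
task is to determine whether the solution $f$ has a zero in $I$.  In
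the \emph{Bounded} Continuous Skolem Problem the interval is bounded;
it may be open, closed, or half-open.

The obstacle to a purely numerical solution is that $f$ may touch zero
without changing sign.  Chonev, Ouaknine, and Worrell~\cite{COW16} (see
also~\cite{COW23}) overcame this obstacle under Schanuel's Conjecture,
showing that the conjecture makes the bounded problem decidable.  As
they point out, this also follows from an unpublished extension of the
much deeper work of Macintyre and Wilkie~\cite{MW96} on the real
exponential field.  Our purpose is to give a simpler proof of their
theorem, under the same hypothesis and with no restriction on the order
or the characteristic roots of~(\ref{eq:ode}).  Like them, we obtain no
complexity bound.  We do not revisit their results on unbounded
intervals.

The proof in~\cite{COW16} writes $f$ as a Laurent polynomial in $t$ and
several exponentials, and factors it into irreducibles.  The factors
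fall into three types, according to their behaviour under conjugation,
and each type has its own argument.  Later work on root isolation
passes to irreducible factors (Xu, Mei, Guan, and Yu~\cite{XMGY21}) or
to square-free ones (Guan and Yu~\cite{GY20}, Chen and Ge~\cite{CG22}).
The square-free route is the simplest known to us.  It starts from the
observation of~\cite{COW16} that, under Schanuel's Conjecture, coprime
polynomials give functions with no common zero $t\neq0$.  Two more
pieces of algebra are then needed before a search for sign changes can
begin.  First, the new function must have only simple zeros away from
the origin; for this one shows that an irreducible factor does not
divide its own derivative.  Second, the new function must be made
real-valued.  This is not automatic, since the square-free part of
$2+2\cos t$ is $1+e^{it}$.  It is achieved in~\cite[Section 2.2]{CG22}
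by studying the action of conjugation on the factors and extracting
square roots of units.

We keep the observation on coprime polynomials, which we prove in a few
lines, and dispense with both further steps.  A single greatest common
divisor yields functions $u,v$ such that $vf=uf'$ and, under the
conjecture, $u$ and $v$ have no common zero $t\neq0$.  Where $u$ does
not vanish, neither does $f$.  Where $v$ does not vanish, \emph{every
critical point of $f$ is a zero of $f$}, so that $f$ cannot approach
zero and turn back without reaching it.  All sign tests are made on $f$
and $f'$ themselves.  Thus it does not matter whether $u$ and $v$ are
real-valued, or whether their zeros are simple.  The proof uses no
decomposition into irreducible or square-free factors, no conjugation,
and no comparison of degrees.

The elementary ingredients have well-known precedents.  The use of
$f/f'$ to cope with multiple zeros goes back to
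Schr\"oder~\cite{Schroeder}, and its reciprocal underlies the
zero-counting integral of Hungerb\"uhler and Wasem~\cite{HW18}.  That
$ff'$ passes from negative to positive at each zero of $f$ is the
starting point of Sturm's Theorem.  Our subdivision follows the pattern
of the EVAL and SqFreeEVAL algorithms for ordinary polynomials; see
Burr and Krahmer~\cite{BK12}.  The contribution of this paper is to
show that these ideas can replace the factorisation theory in the proof
of conditional decidability.

\section{Mathematical Background}

\subsection{Zero Finding}
The following test detects a zero regardless of its multiplicity.

\begin{lemma}
\label{lem:test}
Let $f:\mathbb{R}\to\mathbb{R}$ be analytic and not identically zero,
and let $u,v:\mathbb{R}\to\mathbb{C}$ be continuous functions with
$vf=uf'$.
\begin{enumerate}
\item[(i)] Every zero of $f$ is a zero of $u$.
\item[(ii)] If $c<d$ and $v$ has no zero in $[c,d]$, then $f$ has a
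zero in $(c,d)$ if and only if
\begin{equation}
f(c)f'(c)<0<f(d)f'(d).
\label{eq:test}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Near a zero $\tau$ of order $k$ we have
$f(t)/f'(t)\sim(t-\tau)/k$.  Hence $u=vf/f'$ tends to $0$ at $\tau$.

(ii) Since $vf=uf'$, every zero of $f'$ in $[c,d]$ is a zero of $f$.
Thus $f$ and $ff'$ have the same zeros in $[c,d]$.  If (\ref{eq:test})
holds, the Intermediate Value Theorem gives such a zero in $(c,d)$.

Conversely, let $f(\tau)=0$ with $c<\tau<d$.  By analyticity $f$ has
finitely many zeros in $[c,d]$.  Strictly between two consecutive ones,
Rolle's Theorem would give a zero of $f'$, and hence another zero of
$f$.  So $\tau$ is the only one, and $(f^2)'=2ff'$ has constant
non-zero sign on each of $[c,\tau)$ and $(\tau,d]$.  As $f^2$ attains
its minimum at $\tau$, the first sign is negative and the second is
positive.
\end{proof}

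\subsection{Number-Theoretic Algorithms}
\label{sec:algorithms}
By an \emph{exponential polynomial} we mean a function, possibly
complex-valued, of the form $\sum_{j=1}^m P_j(t)e^{\lambda_jt}$, where
the $\lambda_j$ and the coefficients of the polynomials $P_j$ are
algebraic.  This class is closed under sums, products, and derivatives.
The solution of~(\ref{eq:ode}) is put in this form by finding the
characteristic roots and solving a linear system for the coefficients.

We use two standard facts of computer algebra.  Finitely many algebraic
numbers can be effectively placed in a common number field $K$, in
which arithmetic and $\mathbb{Q}$-linear algebra are
exact~\cite[Chapter 4]{Cohen}.  Greatest common divisors in
$K[x_0,\ldots,x_r]$ are computable~\cite[Section 4.6.1]{Knuth}.

The exponential series lets us approximate an exponential polynomial at
a rational point to any accuracy.  We can also compute an upper bound
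for its modulus on $[0,b]$, by applying
$|t^ke^{\lambda t}|\leq b^ke^{|\lambda|b}$ to each term.

\subsection{Transcendence Theory}
\label{sec:transcendence}
Values at rational points are handled by a classical theorem.

\begin{theorem}[Lindemann--Weierstrass; {\cite[Theorem 1.4]{Baker}}]
\label{thm:LW}
If $\alpha_1,\ldots,\alpha_m$ are distinct algebraic numbers, then
$e^{\alpha_1},\ldots,e^{\alpha_m}$ are linearly independent over the
algebraic numbers.
\end{theorem}

Consequently \emph{we can compute the exact sign of a real-valued
exponential polynomial at a rational point $q$}.  Indeed, collect the
terms of $\sum_jP_j(q)e^{\lambda_jq}$ with equal exponents.  The value
is zero precisely when all the resulting coefficients are zero, and
otherwise numerical approximation eventually reveals its sign.

For all other points we rely on the following hypothesis.

\begin{conj}[Schanuel; see~\cite{Lang}]
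If $z_1,\ldots,z_r\in\mathbb{C}$ are $\mathbb{Q}$-linearly independent,
then
$\operatorname{trdeg}_{\mathbb{Q}}
\mathbb{Q}(z_1,\ldots,z_r,e^{z_1},\ldots,e^{z_r})\geq r$.
\end{conj}

It enters only through the next proposition, which puts $f/f'$ in
lowest terms.  The second paragraph of the proof re-proves the
observation on coprime polynomials from~\cite[Proposition 5]{COW16}
(see also~\cite[Lemma 2.4]{CG22}), with B\'ezout's identity in place of
resultants.

\begin{proposition}
\label{prop:lowest}
Given a non-zero exponential polynomial $f$, we can compute exponential
polynomials $u,v$ such that $vf=uf'$ and, if Schanuel's Conjecture
holds, $u$ and $v$ have no common zero $\tau\neq0$.
\end{proposition}

\begin{proof}
Let $f(t)=\sum_jP_j(t)e^{\lambda_jt}$, with all exponents and
coefficients in a number field $K$.  Choose a maximal
$\mathbb{Q}$-linearly independent subset of the $\lambda_j$.  Dividing
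it by a common denominator, we obtain $\mathbb{Q}$-linearly independent
$\mu_1,\ldots,\mu_r\in K$ of which every $\lambda_j$ is an integer
combination.  If $\nu$ is a large enough integer multiple of
$\mu_1+\cdots+\mu_r$, then every $\lambda_j+\nu$ is a non-negative
integer combination.  Writing
$E(t)=(t,e^{\mu_1t},\ldots,e^{\mu_rt})$, we can therefore read off
polynomials $F,G\in K[x_0,\ldots,x_r]$, with $F\neq0$, such that
\[
e^{\nu t}f(t)=F(E(t)),\qquad e^{\nu t}f'(t)=G(E(t)).
\]
Define
\[
U=\frac{F}{\gcd(F,G)},\qquad V=\frac{G}{\gcd(F,G)},\qquad
u(t)=U(E(t)),\qquad v(t)=V(E(t)).
\]
From $VF=UG$ we get $vf=uf'$.

Now let $\tau\neq0$.  Schanuel's Conjecture, applied to
$\mu_1\tau,\ldots,\mu_r\tau$, shows that the field $K(E(\tau))$ has
transcendence degree at least $r$.  Hence some $r$ of the $r+1$
coordinates of $E(\tau)$ are algebraically independent over $K$; let
$x_j$ be the variable corresponding to the remaining coordinate.  The
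polynomials $U$ and $V$ are coprime, and by Gauss's Lemma they stay
coprime as polynomials in $x_j$ over the field $K(x_i:i\neq j)$.
Clearing denominators in B\'ezout's identity gives
\[
AU+BV=C
\]
with $A,B,C\in K[x_0,\ldots,x_r]$, where $C$ is non-zero and does not
involve $x_j$.  By algebraic independence $C(E(\tau))\neq0$, so
$u(\tau)$ and $v(\tau)$ are not both zero.
\end{proof}

\section{Conditional Decidability of the Bounded Problem}
Together, Proposition~\ref{prop:lowest} and Schanuel's Conjecture
ensure that one of the two parts of Lemma~\ref{lem:test} settles the
problem near any given $t>0$.  We illustrate this on an example
from~\cite{COW16}.

\begin{example}
Let $f(t)=2+2\cos t$, all of whose zeros are tangential.  With
$z=e^{it}$ we have $zf=(z+1)^2$ and $zf'=i(z+1)(z-1)$, so that
$u=e^{it}+1$ and $v=i(e^{it}-1)$.  The function $v$ has no zero in
$[3,4]$, and $f(3)f'(3)<0<f(4)f'(4)$.  These facts can be checked with
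finite precision, and they prove that $f$ has a zero in $(3,4)$.
\end{example}

\begin{theorem}
\label{thm:main}
If Schanuel's Conjecture holds, then the Bounded Continuous Skolem
Problem is decidable.  More precisely, there is a procedure whose
answers are unconditionally correct and which, under the conjecture,
halts on every instance.
\end{theorem}

\begin{proof}
Let $f$ and $I$ be given.  If all initial values are zero then
$f\equiv0$ and the problem is trivial, so assume otherwise.  By
Theorem~\ref{thm:LW} we can compute the signs of $f$ and $f'$ at
rational points.  In particular we can test any endpoint that belongs
to $I$, and so we may suppose that $I=(a,b)$ with $0\leq a<b$.

We may also suppose that $a>0$.  Indeed, let $k$ be least with
$f^{(k)}(0)\neq0$, and compute a rational upper bound $L$ for
$|f^{(k+1)}|$ on $[0,b]$.  Choose a rational $\varepsilon\in(0,b)$ with
$L\varepsilon<|f^{(k)}(0)|$.  By Taylor's Theorem,
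\[
|f(t)|\geq\frac{t^k}{k!}\bigl(|f^{(k)}(0)|-Lt\bigr)>0
\qquad(0<t\leq\varepsilon),
\]
so a left endpoint $0$ can be replaced by $\varepsilon$.

\paragraph{The procedure.}
Compute $u$ and $v$ by Proposition~\ref{prop:lowest}, and a rational
upper bound $M$ for $|u'|$ and $|v'|$ on $[a,b]$.  For $N=1,2,\ldots$,
divide $[a,b]$ into $N$ closed cells of length $h=(b-a)/N$.  For each
cell $[c,d]$, compute rational approximations to $|u(c)|$ and $|v(c)|$
with error at most $h$.  Call it a \emph{$u$-cell} if the first
approximation exceeds $(M+1)h$, and a \emph{$v$-cell} if the second
does.  Stop at the first $N$ for which every cell is of at least one
kind.  Report a zero if and only if $f$ vanishes at a division point in
$(a,b)$ or some $v$-cell satisfies~(\ref{eq:test}).

\paragraph{Correctness.}
On a $u$-cell $[c,d]$ we have $|u(t)|\geq|u(c)|-Mh>0$, so by
Lemma~\ref{lem:test}(i) the cell contains no zero of $f$.  In the same
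way $v$ has no zero on a $v$-cell, so by Lemma~\ref{lem:test}(ii) the
interior of such a cell contains a zero of $f$ exactly when
(\ref{eq:test}) holds.  The remaining points of $(a,b)$ are division
points, which are tested directly.

\paragraph{Termination.}
Assume Schanuel's Conjecture.  Since $a>0$,
Proposition~\ref{prop:lowest} shows that the continuous function
$\max(|u|,|v|)$ has a positive minimum $\delta$ on $[a,b]$.  Once
$(M+2)h<\delta$, one of the two approximations for each cell is at
least $\delta-h>(M+1)h$, and the procedure stops.
\end{proof}

\end{document}
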